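# Backward stable update procedures without fill-in or refactorization for sparse symmetric indefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Active set methods solve long sequences of symmetric indefinite systems that differ by terms of low rank. The sparse update procedures in use either require certain blocks to be definite, or let the factors grow until the matrix is factorized anew. This contribution shows that neither is necessary. We consider a real symmetric matrix given as a sum of element matrices on the bags of a fixed binary tree decomposition, with bag size $w$, height $h$, and a known bound $\mu$ on the element norms. We embed it in a sparse complex matrix whose triangular factors can be updated without pivoting after any symmetric rank one change of an element. An update takes $O(hw^2)$ operations in the worst case and leaves the storage pattern unchanged. The matrix may be indefinite or singular. In the standard floating point model, with unit roundoff $u$ below an inverse polynomial in the dimensions, the computed solutions and the computed inertia have backward errors of at most $u\mu$ times a polynomial in the dimensions. This bound is independent of the number of updates. For optimal control problems with $m$ stages and $O(n)$ unknowns and constraints per stage, the factors and the inertia are recovered after an active set change in $O(n^2\log m)$ operations, without convexity or rank assumptions.

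**Keywords** Matrix factorizations and updates · Symmetric indefinite matrices · Backward stability · Inertia · Active set methods

**Mathematics Subject Classification** 65F05 · 65F50 · 65G50 · 90C20

## 1 Introduction

An active set method for quadratic programming visits a long sequence of KKT matrices. These are sparse, symmetric and indefinite, and consecutive ones differ in a single row and column. The method is efficient only if a factorization can be carried along the sequence much more cheaply than it can be recomputed.

Three properties are wanted of such an update procedure. It should preserve the sparsity structure. It should remain numerically stable however long the sequence is. It should also deliver the inertia, which tells whether the working set is linearly independent and the reduced Hessian positive definite, cf. Gould [13].

For positive definite matrices no pivoting is needed. The Cholesky updates of Gill et al. [10] then extend to the sparse case, where Davis and Hager [4] showed that only one path of the elimination tree is affected. For dense indefinite matrices, the antitriangular factorization of Mastronardi and Van Dooren [19] and the signed URV decomposition of Zhou and van der Veen [26] can be updated, but they carry dense orthogonal factors.

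For sparse indefinite matrices the three requirements appear to conflict. Stability calls for pivots chosen by magnitude, and a single update can invalidate the pivot order. LU updates with interchanges [1] and block LU updates [9] accept growing factors and refactorize periodically. The update of Bennett [2] keeps the pivot order and may break down. The inertia revealing factorizations with bounded fill of Druinsky et al. [7] and Solomonik [24] treat a single matrix, and come without a general proof of backward stability.

### 1.1 Relation to earlier work

Kirches et al. [17] identify the lack of fast updates as the obstacle to using sparse symmetric indefinite factorizations in active set methods. For optimal control problems with $m$ stages of size $n$, they construct a special factorization and update it in $O(mn^2)$ operations without fill-in. Each Hessian block must be positive definite on the null space of the active constraints of its own stage. This is stronger than second order sufficiency, see Sect. 2.3. Rounding errors are not analyzed.

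Later work also relies on convexity. Nielsen and Axehill [21] update Riccati factorizations, Pas and Patrinos [22] update a parallel factorization based on cyclic reduction, and Zaupa et al. [25] update a dense Cholesky factor of the size of the working set. We are not aware of a published update procedure that has all three properties for general sparse symmetric matrices.

### 1.2 New contributions

We give such a procedure for matrices of order $N$ that are assembled from elements of norm at most $\mu$ along a fixed tree. The result is Theorem 5.2. For optimal control problems and for nested dissection of regular grids, every update has the same order of cost as a sparse Cholesky update. There is no pivoting, no additional fill-in and no refactorization, and the sequence may pass through singular matrices.

After any number of updates, solutions have a backward error of at most $\eta\mu$, where

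$$\eta=O\big(\nu^3w^2h\log(2\tau)\,u\big).$$

Here $\tau$ is the number of bags, no unknown lies in more than $\nu$ bags, and $\eta\le1$ is assumed. If $N\eta\le 1$, every update also returns the number of negative eigenvalues, correctly except for eigenvalues of modulus at most $N\eta\mu$.

The construction has three parts. First, we embed the matrix in a larger one on which unpivoted elimination has bounded growth. The bound survives rounding errors after a shift that is only linear in $u$. Second, we give a form of the rank one LU update that is stable whenever growth is bounded. Third, we follow each update by one corrective update, scheduled so that rounding errors are removed as fast as they arise.

Several ingredients are known. Enlarging a matrix to make elimination easier is the stretching of Grcar [14]. Our coupling conditions are a discrete form of the impedance conditions of Després [5], which Gillman et al. [11] use to avoid resonances in a direct Helmholtz solver. Closure of contractions under feedback goes back to Redheffer [23], and unpivoted elimination with a definite Hermitian part is analyzed in [12]. Counting eigenvalues by phases is familiar from quantum graphs [18]. Interleaving corrections with updates appears in subspace tracking [20], and our schedule is the greedy rule for the cup game of Dietz and Sleator [6].

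### 1.3 Structure of the paper

Section 2 defines the class of matrices and updates. Section 3 presents the embedding and its factorization, and Sect. 4 derives the update procedures. Section 5 contains the rounding error analysis, the main theorem, and its consequences. Section 6 summarizes the results and their limits.

## 2 Sequences of sparse symmetric systems

In this section we describe the matrices and the permitted changes, and show that active set methods for optimal control are covered.

### 2.1 Matrices in element form

Norms without a subscript are Euclidean or spectral norms.

**Definition 2.1** (*Element form*) Consider a rooted tree with $\tau$ nodes, each having at most two children. Every node $t$ has a nonempty *bag* $V_t\subseteq\{1,\dots,N\}$. For every $j$, the nodes whose bags contain $j$ form a nonempty subtree. A matrix in element form is a sum

$$K=\sum_t K_t,\qquad \|K_t\|\le\mu, \tag{1}$$

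of real symmetric floating point matrices $K_t$ supported on $V_t\times V_t$.

We write $t^+$ for the parent of $t$, and call the path from $t$ to the root the *path of* $t$. Let $w$ be the largest bag size, $h$ the largest number of nodes on a path, and $\nu$ the largest number of bags that share an index. We put

$$\Lambda:=\max_t\sum_{s\text{ on the path of }t}|V_s|^2\ \le\ hw^2 .$$

We take $\mu$ to be a power of four. After an exact scaling we may then assume $\mu=1$, and do so in all derivations.

We use binary floating point arithmetic with unit roundoff $u$ in the standard model without overflow and underflow, cf. Higham [15]. Complex numbers are pairs of reals. Square roots count as one operation, and so does the argument of a complex number, computed with absolute error $O(u)$. The letter $c$ denotes absolute constants that may differ from place to place.

### 2.2 Updates

**Definition 2.2** (*Update*) An update replaces one element $K_t$ by a real symmetric floating point matrix $K_t'$ on the same bag, with $\|K_t'\|\le\mu$. It comes with a sign $\sigma=\pm1$ and a real floating point vector $v$ supported on $V_t$ such that

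$$\|K_t'-K_t-\sigma vv^T\|_F\le 10\,wu\mu. \tag{2}$$

The tolerance allows $K_t'$ to be the rounded value of $K_t+\sigma vv^T$. All results refer to the exact sum (1) of the currently stored elements.

Replacing row and column $k$ of an element takes two updates, provided the old and the new element have norm at most $\mu/4$. Let $d$ be the change of the column, with its $k$th entry halved. For $\mu=1$ the element changes by

$$de_k^T+e_kd^T=v_+v_+^T-v_-v_-^T,\qquad v_\pm:=d\pm\tfrac12e_k. \tag{3}$$

Here $\|v_\pm\|^2\le 7/12$, so the intermediate element has norm below one, and the rounding errors are within (2). The second update installs the new data exactly.

### 2.3 KKT matrices from optimal control

The problem treated in [17] has the form

$$\min_x\ \sum_{i=1}^m\big(\tfrac12x_i^TH_ix_i+\bar g_i^Tx_i\big)\quad\text{s.t.}\quad R_ix_i\ge\bar r_i,\qquad G_ix_i+P_{i+1}x_{i+1}=\bar h_i, \tag{4}$$

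where $x_i\in\mathbb R^n$ holds the states and controls of stage $i$. We assume $m\ge2$ and $O(n)$ constraints per stage, and include the simple bounds in $R_i$.

Let the diagonal zero-one matrix $\Sigma_i$ mark the working set. Let $\mu_0>0$ bound the norms of all $H_i$ and all $[R_i^T\ P_i^T\ G_i^T]$. The bag of stage $i$ consists of $x_i$, the multipliers of its inequalities, and the multipliers $\lambda_{i-1},\lambda_i$ of the adjacent matching conditions. Its element is

$$K_i=\begin{bmatrix}H_i&R_i^T\Sigma_i&P_i^T&G_i^T\\ \Sigma_iR_i&-\mu_0(I-\Sigma_i)&0&0\\ P_i&0&0&0\\ G_i&0&0&0\end{bmatrix},\qquad\|K_i\|\le2\mu_0. \tag{5}$$

Blocks belonging to $\lambda_0$ and $\lambda_m$ are omitted. The sum $K$ is the KKT matrix of the working set, together with a decoupled block $-\mu_0I$ for the inactive constraints. Adding or deleting a bound or a point constraint replaces one row and column of one element.

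We make the stages the leaves of a balanced binary tree. An inner node that covers the stages $i,\dots,k$ and splits them after stage $j$ receives the bag $(\lambda_{i-1},\lambda_j,\lambda_k)$ and a zero element. Then

$$w=O(n),\qquad\tau=2m-1,\qquad h=O(\log m),\qquad\nu=O(\log m). \tag{6}$$

Blockwise definiteness can fail even for strictly convex problems. Take scalar states $s_i$ and controls $q_i$, the objective $\frac12\sum q_i^2$, and the constraints $s_1=0$ and $s_{i+1}=q_i$. The condition number of the KKT matrix is bounded independently of $m$. The projected Hessian blocks of [17], however, equal $\operatorname{diag}(0,1)$ for $i\ge2$, so the factorization given there does not exist.

## 3 A factorization without pivoting

In this section we embed $K$ in a matrix that can be eliminated in a fixed order. We then show how $K$ and its inertia are recovered. All statements allow for perturbations, which will later be the rounding errors.

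### 3.1 The stretched matrix

As in multiple shooting, every node receives its own copy of its unknowns. The copies are matched through additional unknowns, one for each direction of a tree edge.

**Definition 3.1** (*Stretched matrix*) A *copy* is a pair $(t,j)$ with $j\in V_t$. It has a *port* $(t,s,j)$ for every neighbor $s$ of $t$ with $j\in V_s$. If there is no such neighbor, it has the single port $(t,t,j)$. Define $C$, $J$ and $\Pi$ by

$$(Cx)_{(t,j)}=x_j,\qquad(Jz)_{(t,s,j)}=z_{(t,j)},\qquad(\Pi\alpha)_{(t,s,j)}=\alpha_{(s,t,j)}.$$

Let $\hat K$ be the block diagonal matrix of the elements, so that $K=C^T\hat KC$. With $\mathrm i^2=-1$, the stretched matrix is

$$A:=\begin{bmatrix}J^TJ+\mathrm i\hat K&-J^T\\-2\Pi J&I+\Pi\end{bmatrix}. \tag{7}$$

The matrix $J^TJ$ is diagonal with entries in $\{1,2,3\}$. We have $\|C\|\le\sqrt\nu$, and the order of $A$ is at most $4N\nu$. A rank one change of an element is a rank one change of $A$.

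### 3.2 Recovering the original matrix

For each $j$, we call the copy nearest to the root the *master copy*.

**Lemma 3.2** (Schur complement on the master copies) *Let $B$ be the principal submatrix of $A$ on all indices other than the master copies.*

1. *$B$ is regular, $\det B$ does not depend on the elements, and $\|B^{-1}\|\le c\nu^2$.*
2. *If $\|F\|\,\|B^{-1}\|\le1/2$, the Schur complement $T$ of $A+F$ on the master copies exists, and $\|T-\mathrm iK\|\le c\nu^3\|F\|$.*

*Proof* Let $\Omega$ have one column $e_{(t,t^+,j)}-e_{(t^+,t,j)}$ for every non-master copy $(t,j)$. Then $\Omega\Omega^T=I-\Pi$ and $\Omega^T\Omega=2I$. The matrix $M:=\Omega^TJ$ forms the differences $z_{(t,j)}-z_{(t^+,j)}$, so $MC=0$.

The columns of $M$ for the non-master copies form a square matrix $M_0$. Its inverse sums differences along paths. It is a block diagonal zero-one matrix with blocks of order less than $\nu$, whence $\|M_0^{-1}\|\le\nu$.

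Write uniquely $\alpha=Jz+\Omega\xi+\rho$ with $\Pi\rho=\rho$. The system $A(z,\alpha)=(b,d)$ becomes

$$4\rho=(I+\Pi)d,\qquad 2Mz=\Omega^Td,\qquad \mathrm i\hat Kz-M^T\xi=b+J^T\rho. \tag{8}$$

Prescribe $d$, the non-master part $b_0$ of $b$, and the master part $x$ of $z$. Put $\phi:=\|b_0\|+\|d\|$. The first equation determines $\rho$. The second determines $z$, with $\|z-Cx\|\le c\nu\phi$. The non-master rows of the third determine $\xi$, with $\|\xi\|\le c\nu(\|z\|+\phi)$. Multiplying the third equation by $C^T$ gives the master part $b_1$ of $b$. We obtain

$$\|(z,\alpha)\|\le c\big(\nu^{3/2}\|x\|+\nu^2\phi\big),\qquad\|b_1-\mathrm iKx\|\le c\nu^{3/2}\phi. \tag{9}$$

The case $x=0$ shows that $B$ is regular and gives the bound on $B^{-1}$. The regularity argument holds for every complex $\hat K$. Thus $\det B$ is a polynomial without zeros in the entries of $\hat K$, and hence constant.

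Now partition $A$ with the master copies first. By (9), its Schur complement is $\mathrm iK$, and the matrices

$$X:=\begin{bmatrix}I\\-B^{-1}A_{21}\end{bmatrix},\qquad Y:=\begin{bmatrix}I&-A_{12}B^{-1}\end{bmatrix}$$

have norms at most $c\nu^{3/2}$. Applying these block row and column operations to $A+F$ leaves $T$ unchanged and gives

$$T=\mathrm iK+YFX-YF_{:,2}\,(B+F_{22})^{-1}F_{2,:}\,X.$$

Therefore $\|T-\mathrm iK\|\le2\|X\|\|Y\|\|F\|$. ∎

### 3.3 Elimination order and growth

The *pivot set* $\mathbb P_t$ of node $t$ consists of its copies, followed by its ports $(t,t,j)$ and by the ports in both directions of the edges to its children. The *boundary* $\mathbb B_t\subseteq\mathbb P_{t^+}$ consists of the ports in both directions of the edge to its parent, and is empty at the root. The *front* is $\mathbb F_t:=\mathbb P_t\cup\mathbb B_t$. It has at most $7|V_t|$ indices. A copy lies in one front, and a port in at most two.

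We order the indices by listing the sets $\mathbb P_t$ in a postorder of the tree. The *reduced matrices* are the successive Schur complements of Gaussian elimination in this order, starting with the matrix itself.

**Definition 3.3** (*Admissible matrix*) Fix $0<\varepsilon\le1/8$. A matrix $\tilde A=A+\varepsilon I+E$ is admissible if $\|E\|\le\varepsilon/8$ and $E$ is supported on $\bigcup_t\mathbb F_t\times\mathbb F_t$.

**Lemma 3.4** (Bounded growth) *All pivots of an admissible matrix have positive real part, and all its reduced matrices have norm at most $72$. The statement on the pivots remains true if any $\zeta$ with $\operatorname{Re}\zeta\ge0$ is added to the diagonal entries of the master copies.*

*Proof* We first note that the Schur complements of $I-W$ with $\|W\|<1$ exist and have the form $I-W'$ with $\|W'\|<1$. Indeed, for $y\ne0$ put $x=(I-W_{11})^{-1}W_{12}y$. Then $W(x,y)=(x,W'y)$, and so $\|W'y\|<\|y\|$.

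Consider a moment at which all copies of the current node have been eliminated, along with none, some or all of its pivot ports. A Schur complement does not depend on the order of elimination, so we may remove the eliminated copies first. Let $Z$ be the principal submatrix of $\tilde A$ on these copies, including $\zeta$ if present. Let $J_0$ consist of the corresponding columns of $J$. Since $\hat K$ is real symmetric and $\|E\|\le\varepsilon$,

$$\operatorname{Re}z^*Zz\ge\|J_0z\|^2\ge\|z\|^2,\qquad\text{hence }\|Z^{-1}\|\le1. \tag{10}$$

The matrix $S:=2J_0Z^{-1}J_0^T-I$ is a contraction, because for $z=Z^{-1}J_0^T\alpha$ we have

$$\|S\alpha\|^2=\|\alpha\|^2+4\|J_0z\|^2-4\operatorname{Re}z^*Zz\le\|\alpha\|^2.$$

By (7), eliminating $Z$ turns the block of all ports into

$$(1+\varepsilon)I-\Pi S+E',\qquad\|E'\|\le\big(1+3\sqrt3+\|E\|\big)\|E\|<\varepsilon.$$

This block has the form $(1+\varepsilon)(I-W)$ with $\|W\|<1$, and it keeps this form when ports are eliminated. Its norm is therefore at most $2+2\varepsilon$, and its diagonal entries have positive real part. This covers all port pivots.

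The remaining copies belong to later nodes, whose fronts contain no eliminated index. Their rows and columns are still those of $\tilde A$. For $\zeta=0$, the two diagonal blocks of the reduced matrix thus have norm at most $4+2\varepsilon$, and the two off-diagonal blocks have norm at most $2\sqrt3+\varepsilon$. The reduced matrix has norm at most $8$. The same bound holds for $\tilde A$ itself.

It remains to consider the elimination of the copies of the next node. Their diagonal block is still that of $\tilde A$, so its Hermitian part is at least $I$. Schur complements inherit this property, and these pivots have real part at least one. Any leading part of the block has an inverse of norm at most one. Eliminating it leaves a matrix of norm at most $8+8^2$. ∎

The bound does not depend on $\varepsilon$, and this is the purpose of the embedding. If one shifts $\mathrm iK$ itself, the example $K=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ already gives growth $1/\varepsilon$. The resulting error bound $\varepsilon+u/\varepsilon$ is never smaller than $\sqrt u$.

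### 3.4 Recovering the inertia

Let $\kappa_1,\dots,\kappa_N$ be the eigenvalues of $K$.

**Lemma 3.5** (Inertia from the pivots) *There is a constant $c_0$ with the following property. Let $\delta:=c_0N\nu^3\varepsilon\le1$, and let $\Theta$ be the sum of the principal arguments of the pivots of an admissible matrix. Then*

$$\#\{j:\kappa_j<-\delta\}-\tfrac14\ \le\ \frac N2-\frac\Theta\pi\ \le\ \#\{j:\kappa_j\le\delta\}+\tfrac14. \tag{11}$$

*Proof* For large $c_0$, Lemma 3.2 applies to $F=\varepsilon I+E$. With $\tilde B:=B+F_{22}$ we have

$$\det\tilde A=\det B\cdot\det(B^{-1}\tilde B)\cdot\det T. \tag{12}$$

The last statement of Lemma 3.4 shows that $T+\zeta I$ is regular for $\operatorname{Re}\zeta\ge0$. So the spectrum of $T$ lies in the open right half plane. The same holds for $B^{-1}\tilde B$, which is within $1/2$ of $I$.

For such matrices let $\vartheta(\cdot)$ denote the sum of the principal arguments of the eigenvalues. The function $\Theta-\vartheta(T)-\vartheta(B^{-1}\tilde B)$ is continuous on the convex set of permitted pairs $(\hat K,E)$. By (12) its value is an argument of the fixed number $\det B$, so it is constant. At $\hat K=0$, $E=0$ all matrices are real and all three terms vanish. Hence, for large $c_0$,

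$$|\Theta-\vartheta(T)|=|\vartheta(B^{-1}\tilde B)|\le4N\nu\cdot c\nu^2\varepsilon\le\pi/8. \tag{13}$$

A theorem of Kahan [16] states that the eigenvalues of a Hermitian matrix $H$ and of an arbitrary matrix $H+\Delta$ can be paired so that their squared distances sum to at most $2\|\Delta\|_F^2$. We apply it to $K$ and $-\mathrm iT$. It gives a numbering of the eigenvalues $\theta_j$ of $T$ for which $d_j:=|\theta_j-\mathrm i\kappa_j|$ satisfies

$$\sum_jd_j\le\sqrt2\,N\,\|T-\mathrm iK\|\le\delta/4 .$$

Put $\chi_j:=1/2-\arg(\theta_j)/\pi\in(0,1)$. If $|\kappa_j|>\delta$, the arguments of $\theta_j$ and $\mathrm i\kappa_j$ differ by at most $\arcsin(d_j/\delta)\le\pi d_j/(2\delta)$. Thus $\chi_j\le d_j/(2\delta)$ if $\kappa_j>\delta$, and $\chi_j\ge1-d_j/(2\delta)$ if $\kappa_j<-\delta$. Summing over $j$ and using (13) proves (11). ∎

### 3.5 The stored factorization

From now on $\varepsilon\ge4u$ is a power of two, so that $A+\varepsilon I$ is represented exactly. We split $A+\varepsilon I=\sum_tA_t$. The matrix $A_t$ holds the rows and columns of the copies of $t$, and the principal submatrix on the ports in $\mathbb P_t$. It is supported on the front of $t$, and $\|A_t\|\le8$.

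For every $k\in\mathbb P_t$ we store two vectors $l_k,r_k$ supported on $\{j\in\mathbb F_t:j\ge k\}$. They define triangular factors with $LU=\sum_kl_kr_k^*$. For every node we also store its element and a *contribution block* $\Gamma_t$ supported on $\mathbb B_t\times\mathbb B_t$. These supports never change.

Every pair of vectors that represents a rank one matrix is kept *balanced*, that is, scaled so that the two norms agree within a factor of two. If one vector vanishes, both are set to zero. Balancing causes a relative error $O(u)$ in the product.

The initial factors are computed by the multifrontal method [8] without pivoting. At node $t$ we form the frontal matrix $A_t+\sum_{s^+=t}\Gamma_s$ and eliminate the indices in $\mathbb P_t$. The subtracted rank one terms are the $l_kr_k^*$, and the remainder is $\Gamma_t$.

The accuracy of the stored data is measured by the exact *local residuals*

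$$E_t:=\sum_{k\in\mathbb P_t}l_kr_k^*+\Gamma_t-A_t-\sum_{s^+=t}\Gamma_s. \tag{14}$$

The contribution blocks cancel in their sum. As each index lies in at most two fronts,

$$LU=A+\varepsilon I+\sum_tE_t,\qquad\Big\|\sum_tE_t\Big\|\le2\max_t\|E_t\|. \tag{15}$$

## 4 Matrix update procedures

In this section we derive the update. A rank one term is moved along a path of the tree and is exchanged with every pivot term it meets. The same procedure is then used a second time to remove old rounding errors.

### 4.1 Exchanging two rank one terms

In exact arithmetic the following step yields the same rank one terms as a step of Bennett's method [2]. The rotations serve to control its rounding errors. We write $l(k)$ for entry $k$ of a vector $l$.

**Definition 4.1** (*Exchange step*) Let $(l,r)$ and $(f,g)$ be balanced pairs that vanish before index $k$, with $l(k)r(k)\ne0$.

1. Compute unitary Givens rotations $\mathscr O_1,\mathscr O_2$ of determinant one such that
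$$[\,p\ \ \tilde p\,]=[\,l\ \ f\,]\mathscr O_1,\qquad[\,q\ \ \tilde q\,]=[\,r\ \ g\,]\mathscr O_2,\qquad\tilde p(k)=\tilde q(k)=0.$$
Compute the first row $(\gamma,\beta)$ of $\mathscr O_1^*\mathscr O_2$.
2. Compute
$$f'=\tilde p/\gamma,\qquad g'=\tilde q,\qquad l'=p-\bar\beta f',\qquad r'=\bar\gamma q+\bar\beta\tilde q,$$
and balance the pairs $(l',r')$ and $(f',g')$.

The new pair $(f',g')$ vanishes up to and including index $k$. For the analysis we form, in exact arithmetic from the computed results of part 1, the matrices

$$\Xi:=[\,p\ \ \tilde p\,]\begin{bmatrix}\gamma&\beta\\-\bar\beta&\bar\gamma\end{bmatrix}[\,q\ \ \tilde q\,]^*,\qquad\Xi':=\frac{|\gamma|^2+|\beta|^2}{\gamma}\,\tilde p\tilde q^*.$$

**Lemma 4.2** (Errors of the exchange step) *Let $\omega:=\|l\|\|r\|+\|f\|\|g\|$.*

1. *It holds that $\|\Xi-lr^*-fg^*\|_F\le cu\omega$.*
2. *If $\Xi_{kk}\ne0$, then $\gamma\ne0$, eliminating index $k$ from $\Xi$ leaves $\Xi'$, and the computed results satisfy*
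$$\|l'r'^*+f'g'^*-\Xi\|_F\le cu\big(\omega+\|\Xi'\|\big).$$

*Proof* Balancing gives $\|[\,l\ f\,]\|_F,\ \|[\,r\ g\,]\|_F\le c\sqrt\omega$. In exact arithmetic $\Xi=lr^*+fg^*$. The computed rotations are within $O(u)$ of the exact ones. The rotated vectors therefore have errors $O(u\sqrt\omega)$, and $\gamma,\beta$ have absolute errors $O(u)$. This proves the first claim, and also $|\gamma|^2+|\beta|^2=1+O(u)$.

Since $\Xi_{kk}=\gamma\,p(k)\overline{q(k)}$, the hypothesis of the second claim gives $\gamma\ne0$. Multiplying out shows

$$\Xi=\big(p-\bar\beta\tilde p/\gamma\big)\big(\bar\gamma q+\bar\beta\tilde q\big)^*+\Xi'.$$

Row and column $k$ of $\Xi'$ vanish, so elimination removes exactly the first term. The computed product $f'g'^*$ differs from $\Xi'$ by at most $cu\|\Xi'\|$ in the Frobenius norm. The computed product $l'r'^*$ differs from the first term by at most

$$cu\big(\|p\|+\|\tilde p\|/|\gamma|\big)\big(|\gamma|\,\|q\|+\|\tilde q\|\big)\le cu\big(\omega+\|\tilde p\|\|\tilde q\|/|\gamma|\big).$$

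Finally $\|\tilde p\|\|\tilde q\|/|\gamma|\le c\|\Xi'\|$. ∎

The error of part 1 depends on the input alone. This will let us bound $\Xi'$ by Lemma 3.4 before the division by $\gamma$ takes place.

### 4.2 Sweeping along a path

A *sweep* from node $t$ adds a term $fg^*$ supported on $\mathbb F_t\times\mathbb F_t$ to the factorization. It balances the pair $(f,g)$, and then does the following at every node $s$ on the path of $t$, in ascending order.

1. For each $k\in\mathbb P_s$ in order, apply the exchange step to $(l_k,r_k)$ and $(f,g)$, and overwrite both pairs.
2. Set $\Gamma_s:=\Gamma_s+fg^*$, and pass $(f,g)$ to the parent.

After step 1 the moving pair is supported on $\mathbb B_s\subseteq\mathbb F_{s^+}$, and at the root it vanishes. All supports of Sect. 3.5 are preserved. The work at node $s$ is $O(|V_s|^2)$, so a sweep takes $O(\Lambda)$ operations.

While the moving pair is at node $s$, we include $fg^*$ as an additional term of $E_s$ in (14). With this convention, steps 1 and 2 change the residuals by rounding errors only.

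### 4.3 Removing old rounding errors

A *correction* of node $s$ takes the next index $k$ of $\mathbb F_s$ in cyclic order. It evaluates the column $d=E_se_k$ from (14), adding the rank one terms in their order, and sweeps from $s$ with the pair $(-d,e_k)$. This resets one column of $E_s$ to the level of rounding errors, at a cost of $O(\Lambda)$.

A correction itself causes new errors along its path, and we can afford only one per update. To select the node, we keep an *age* $a_t$ for every node, initially zero. An update in the sense of Definition 2.2 is processed by the following *round*.

1. Replace $K_t$ by $K_t'$. Sweep from $t$ with the pair $(\mathrm i\sigma v,v)$, placed on the copies of $t$.
2. Select a node $s$ of largest age in the whole tree, and correct it.
3. Set $a_s:=0$. Then add one to the age of every node in the union of the paths of $s$ and $t$.

We say that the round *touches* the nodes in this union. If every node stores the largest age in its subtree, selection and bookkeeping take $O(h)$ operations.

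**Lemma 4.3** (Bounded ages) *For every sequence of updates, all ages remain at most $a^*:=4h\log_2(2\tau+1)$.*

*Proof* Let $\theta:=1+1/(4h)$ and $\Phi:=\sum_t\theta^{a_t}$. Initially $\Phi=\tau$. Let $y=\theta^{a_s}\ge1$ be the largest term before a round. The reset lowers $\Phi$ by $y-1$. The at most $2h$ increments raise it by at most $2h(\theta-1)y=y/2$. The net change is at most $1-y/2\le1/2$. If $\Phi\ge2\tau$, then $y\ge2$ and $\Phi$ does not increase. Hence $\Phi\le2\tau+1$ at all times, and the claim follows from $\theta^{4h}\ge2$. ∎

## 5 Stability and computational effort

In this section we show that the stored factors remain those of an admissible matrix for all time. We then state the main theorem and two consequences.

### 5.1 A uniform bound on the residuals

**Lemma 5.1** (Errors do not accumulate) *There is a constant $c_1$ with the following property. Suppose that*

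$$c_1w^2h\log_2(2\tau)\,u\le\varepsilon\le1/8.$$

*Then no division by zero occurs in the initial factorization or in any round, and at all times*

$$\|E_t\|_F\le\varepsilon/16\quad\text{for all }t. \tag{16}$$

*Proof* We use induction over the elementary events of the computation, and count the two parts of an exchange step separately. Between these parts, $\Xi$ takes the place of $l_kr_k^*+fg^*$ in the residual. Whenever (16) holds, the matrix $\tilde A:=A+\varepsilon I+\sum_tE_t$ is admissible by (15), where $A$ is formed from the current elements.

Assume that (16) has held so far. We first bound the effect of the next event, with constants that do not depend on $c_1$ or $\varepsilon$. Errors are measured in the Frobenius norm.

*Bounds between sweeps.* The sums $\sum_{j\ge k}l_jr_j^*$ are the reduced matrices of $\tilde A$. By Lemma 3.4, every sum of consecutive terms $l_jr_j^*$ has norm at most $144$. The pivots of a subtree are consecutive. Summing (14) over the subtree of $t$, and using again that each index lies in at most two fronts, therefore gives $\|\Gamma_t\|\le c$.

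*Initial factorization.* While node $t$ is processed, define $E_t$ by (14) with the terms computed so far and with the current frontal matrix in place of $\Gamma_t$. Put $E_s=0$ for the nodes not yet reached. The computed terms are then exactly those that elimination removes from $\tilde A$, and the next pivot row and column are those of the frontal matrix. By Lemma 3.4 the pivot is nonzero and the next term has norm at most $144$. Summation over the subtree bounds the norm of the frontal matrix by $c$. The assembly and each of the at most $7w$ elimination steps thus add an error of at most $c\sqrt w\,u$. In total, $\|E_t\|_F\le cw^{3/2}u$.

*Start of an update.* Replacing the element and introducing the pair $(\mathrm i\sigma v,v)$ changes $E_t$ by at most $cwu$, because of (2).

*Exchange step at index $k$.* The moving pair vanishes before $k$. Hence

$$fg^*+\sum_{j\ge k}l_jr_j^*$$

is a reduced matrix of the current $\tilde A$. The terms with $j\ge k$ have not yet been changed in this sweep. So the sums over $j\ge k$ and over $j>k$ are reduced matrices of the admissible matrix before the sweep. Lemma 3.4 gives $l_k(k)r_k(k)\ne0$ and $\omega\le288$. By Lemma 4.2, part 1 changes the residual by at most $cu$.

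At part 2, the induction hypothesis covers the state that contains $\Xi$. Its $k$th pivot is $\Xi_{kk}$, which is therefore nonzero. Its next reduced matrix is $\Xi'+\sum_{j>k}l_jr_j^*$, and so $\|\Xi'\|\le144$. By Lemma 4.2, part 2 is well defined and changes the residual by at most $cu$.

*Leaving a node.* We have $\|\Gamma_s\|\le c$ and, as in the exchange step, $\|fg^*\|\le144$. The rounding error of their sum is at most $c\sqrt w\,u$. It is added to $E_s$ and subtracted from $E_{s^+}$.

*Start of a correction.* The column $E_se_k$ is computed as a sum of $O(w)$ vectors. All terms and all exact partial sums have norm at most $c$, so the error is at most $cwu$. Introducing the pair $(-d,e_k)$ replaces column $k$ of $E_s$ by a vector of norm at most $cwu$, and leaves the other columns unchanged.

*Summation.* Apart from these replacements, a round changes $E_t$ by increments whose norms sum to at most $cwu$, and only if it touches $t$. Consider the time since the $|\mathbb F_t|$th most recent correction of $t$, or since the initial factorization if there have been fewer corrections. By Lemma 4.3, at most $7wa^*+1$ rounds have touched $t$ in this time.

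Each column of $E_t$ equals its value after its last replacement, or its initial value, plus the corresponding columns of later increments. All these increments belong to the time considered. Taking absolute values entrywise, we obtain

$$\|E_t\|_F\le cw^{3/2}u+(7wa^*+1)\,cwu\le c'\,w^2h\log_2(2\tau)\,u$$

with an absolute constant $c'$. For $c_1\ge16c'$, this gives (16) after the next event. ∎

### 5.2 The main theorem

**Theorem 5.2** (Stable updates without fill-in) *There are absolute constants $c_1,c_2$ with the following property. Let $\varepsilon$ be the smallest power of two not below $c_1w^2h\log_2(2\tau)\,u$, and assume $\eta:=c_2\nu^3\varepsilon\le1$. Let a matrix in element form undergo any sequence of updates in the sense of Definition 2.2, and let $K$ denote the current matrix, which may be singular.*

1. *The procedures never break down. The initial factorization takes $O(\sum_t|V_t|^3)$ operations, and every update takes $O(\Lambda)\subseteq O(hw^2)$ operations. The storage pattern is fixed and has size $O(\sum_t|V_t|^2)$.*
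2. *For any real floating point vector $b$, the factors yield in $O(\sum_t|V_t|^2)$ operations a real vector $\tilde x$ such that, for some real matrix $\Delta K$,*
$$(K+\Delta K)\tilde x=b,\qquad\Delta K=\Delta K^T,\qquad\|\Delta K\|\le\eta\mu.$$
3. *If $N\eta\le1$, every update also returns, within the same cost bound, an integer $\hat n$ with*
$$\#\{j:\kappa_j<-N\eta\mu\}\ \le\ \hat n\ \le\ \#\{j:\kappa_j\le N\eta\mu\}.$$
*In particular, $\hat n$ is the number of negative eigenvalues of a regular symmetric matrix within distance $2N\eta\mu$ of $K$.*

*Proof* For large $c_2$ we have $\varepsilon\le1/8$. The first claim follows from Lemma 5.1, the supports in Sect. 3.5 and the operation counts in Sect. 4. Lemma 5.1 also shows that $LU$ is admissible after every round.

For the second claim, place $\mathrm ib$ on the master copies and zeros elsewhere, and solve with $L$ and $U$. Both factors have $O(w)$ nonzeros per row. By the componentwise analysis of substitution, which holds for any order of summation [15, Chap. 8], the result is exact for factors with

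$$|\Delta L|\le cwu|L|,\qquad|\Delta U|\le cwu|U|.$$

The matrix $|L||U|=\sum_k|l_k||r_k|^T$ has norm at most $2\cdot7w\cdot144$. For large $c_1$, the computed vector therefore solves a system with matrix $A+F$, where $\|F\|\le2\varepsilon$. For large $c_2$, Lemma 3.2 applies. The master part $\hat x$ satisfies $T\hat x=\mathrm ib$, and hence

$$\|K\hat x-b\|\le c\nu^3\varepsilon\|\hat x\|. \tag{17}$$

One of the two real vectors $\operatorname{Re}\hat x\pm\operatorname{Im}\hat x$ has norm at least $\|\hat x\|$. Let $\tilde x$ be the one whose norm, computed by pairwise summation, is larger. Then $\|\tilde x\|\ge\|\hat x\|/2$. Since $K$ and $b$ are real and $\|K\|\le\nu$, the estimate (17) holds for $\tilde x$ with a larger constant, including the rounding of $\tilde x$. If $\tilde x=0$, then $b=0$. Otherwise a multiple of a reflection, of norm $\|b-K\tilde x\|/\|\tilde x\|$, maps $\tilde x$ to $b-K\tilde x$. We take it as $\Delta K$.

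For the third claim, every node stores the sum of the arguments of the pivots $l_k(k)\overline{r_k(k)}$ in its subtree. After a round, these sums are recomputed at the touched nodes from their pivots and from the sums of their children. The value $\hat\Theta$ at the root satisfies

$$|\hat\Theta-\Theta|\le cN\nu(w+h)u<\pi/4$$

for large $c_2$. Let $\hat n$ be the integer nearest to $N/2-\hat\Theta/\pi$. For $c_2\ge c_0$, Lemma 3.5 gives the stated inequalities. Lowering the $\hat n$ smallest eigenvalues of $K$ by $2N\eta\mu$ and raising the others by the same amount gives the last assertion. ∎

Parts of a solution can be maintained more cheaply. If forward substitution is organized by fronts, its result at a node depends only on the subtree of that node. After an update, or a change of one entry of $b$, it needs to be repeated on at most two paths. Back substitution along the path of $t$ then gives the entries of $\hat x$ in $V_t$. This costs $O(\Lambda)$ operations and reproduces exactly these entries of the complex vector in (17).

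### 5.3 Consequences

**Corollary 5.3** (Optimal control) *Consider problem (4) with arbitrary symmetric $H_i$ and arbitrary working sets, and let $\mu\ge8\mu_0$. Theorem 5.2 applies, under its conditions on $\eta$, with*

$$\eta=O\big(n^2\log^5(m)\,u\big).$$

*The setup takes $O(mn^3)$ operations. Storage and solves take $O(mn^2)$. After adding or deleting a simple bound or a point constraint, the factors and the count $\hat n$ are recovered in $O(n^2\log m)$ operations in the worst case.*

*Proof* By (5) and (3), each of the four changes consists of two updates. Insert (6). ∎

The matrix $K$ of Sect. 2.3 has $mn$ positive and $N-mn$ negative eigenvalues exactly if the working set and the matching conditions are linearly independent and the Hessian is positive definite on their null space [13]. The test $\hat n=N-mn$ therefore decides these conditions whenever $K$ has no eigenvalue in $[-N\eta\mu,N\eta\mu]$.

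The element form can also be produced from an assembled matrix.

**Corollary 5.4** (General sparsity patterns) *Let a graph on $N\ge2$ vertices be given with a tree decomposition of width $k\ge1$. Let $K$ range over real symmetric floating point matrices with this off-diagonal pattern and $\|K\|\le\mu/8$. Theorem 5.2 applies, under its conditions on $\eta$, with $\eta\le N^{O(1)}u$. Changing a diagonal entry or a symmetric pair of entries takes $O(k^2\log N)$ operations. Replacing $K$ by the rounded value of $K\pm vv^T$, with $v$ supported on a clique, takes $O(k^2\log^2N)$ operations.*

*Proof* A tree decomposition of width $k$ can be turned into a binary one of width at most $3k+2$ and height $O(\log N)$, see [3]. Adding one fixed index to all bags makes them nonempty. We have $\nu\le\tau\le N^{O(1)}$.

Write $K[V]$ for the principal submatrix on $V$, padded with zeros, and put

$$K_t:=K[V_t]-K[V_t\cap V_{t^+}],$$

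omitting the second term at the root. This assigns each entry to the highest bag that contains both its indices, and $\|K_t\|\le\mu/4$. A change of entries is covered by (3). A clique lies in one bag, so a rank one change affects only elements on the path of that bag. Each of them changes by two updates, one for each term in its definition. ∎

For nested dissection of a regular square grid, $\Lambda=O(N)$ and $\nu=O(\log N)$, while a factorization takes $O(N^{3/2})$ operations. For a cubic grid, an update takes $O(N^{4/3})$ operations and a factorization $O(N^2)$. In these cases, as in Corollary 5.3, the update has the order of cost of a Cholesky update on the same tree.

## 6 Summary and outlook

We have shown that a factorization for a sparse symmetric matrix in element form can be updated indefinitely, in fixed storage and at the cost of two sweeps along the tree per update. Neither definiteness nor regularity is required. Solutions and the inertia are obtained with backward errors that are linear in the unit roundoff and independent of the number of updates. For the KKT matrices of [17], this removes the blockwise definiteness assumption, reduces the update cost from $O(mn^2)$ to $O(n^2\log m)$, and adds a stability guarantee. A complete solve still takes $O(mn^2)$ operations.

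The result has limits. The tree is fixed. Errors are normwise and relative to the bound $\mu$, which may exceed the norm of the current matrix, and $\Delta K$ need not be sparse. The error bound for the inertia is larger than that for solutions by a factor $N$. The method uses complex arithmetic on fronts of up to seven times the bag size, and the shift $\varepsilon$ is set by a worst case estimate. We have not implemented it and make no claim about run times.

Natural next questions are whether a real symmetric variant achieves smaller constants, whether the factor $N$ in the inertia bound can be removed, and whether the scale $\mu$ can follow the current matrix at the same cost per update.

## References

1. Bartels, R., Golub, G.: The simplex method of linear programming using LU decomposition. Commun. ACM **12**, 266–268 (1969)
2. Bennett, J.: Triangular factors of modified matrices. Numer. Math. **7**, 217–221 (1965)
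3. Bodlaender, H., Hagerup, T.: Parallel algorithms with optimal speedup for bounded treewidth. SIAM J. Comput. **27**, 1725–1746 (1998)
4. Davis, T., Hager, W.: Modifying a sparse Cholesky factorization. SIAM J. Matrix Anal. Appl. **20**, 606–627 (1999)
5. Després, B.: Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique. PhD thesis, Université Paris IX Dauphine (1991)
6. Dietz, P., Sleator, D.: Two algorithms for maintaining order in a list. In: Proceedings of the 19th ACM Symposium on Theory of Computing, pp. 365–372 (1987)
7. Druinsky, A., Carlebach, E., Toledo, S.: Wilkinson's inertia-revealing factorization and its application to sparse matrices. Numer. Linear Algebra Appl. **25**(2), e2130 (2018)
8. Duff, I., Reid, J.: The multifrontal solution of indefinite sparse symmetric linear equations. ACM Trans. Math. Softw. **9**, 302–325 (1983)
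9. Eldersveld, S., Saunders, M.: A block-LU update for large-scale linear programming. SIAM J. Matrix Anal. Appl. **13**, 191–201 (1992)
10. Gill, P., Golub, G., Murray, W., Saunders, M.: Methods for modifying matrix factorizations. Math. Comput. **28**, 505–535 (1974)
11. Gillman, A., Barnett, A., Martinsson, P.: A spectrally accurate direct solution technique for frequency-domain scattering problems with variable media. BIT **55**, 141–170 (2015)
12. Golub, G., Van Loan, C.: Unsymmetric positive definite linear systems. Linear Algebra Appl. **28**, 85–97 (1979)
13. Gould, N.: On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. Math. Program. **32**, 90–99 (1985)
14. Grcar, J.: Matrix stretching for linear equations. Technical report SAND90-8723, Sandia National Laboratories (1990)
15. Higham, N.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM, Philadelphia (2002)
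16. Kahan, W.: Spectra of nearly Hermitian matrices. Proc. Am. Math. Soc. **48**, 11–17 (1975)
17. Kirches, C., Bock, H., Schlöder, J., Sager, S.: A factorization with update procedures for a KKT matrix arising in direct optimal control. Math. Program. Comput. **3**, 319–348 (2011)
18. Kottos, T., Smilansky, U.: Periodic orbit theory and spectral statistics for quantum graphs. Ann. Phys. **274**, 76–124 (1999)
19. Mastronardi, N., Van Dooren, P.: The antitriangular factorization of symmetric matrices. SIAM J. Matrix Anal. Appl. **34**, 173–196 (2013)
20. Moonen, M., Van Dooren, P., Vandewalle, J.: A singular value decomposition updating algorithm for subspace tracking. SIAM J. Matrix Anal. Appl. **13**, 1015–1038 (1992)
21. Nielsen, I., Axehill, D.: Low-rank modifications of Riccati factorizations for model predictive control. arXiv:1703.07589 (2017)
22. Pas, P., Patrinos, P.: Cyqlone: a parallel, high-performance linear solver for optimal control. arXiv:2512.09058 (2025)
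23. Redheffer, R.: On the relation of transmission-line theory to scattering and transfer. J. Math. and Phys. **41**, 1–41 (1962)
24. Solomonik, E.: Sparse LDL, LU, and inverse butterfly factorization via tree decomposition. arXiv:2504.20305 (2025)
25. Zaupa, A., Erickson, S., Johansson, M.: DAOCP: a dual active set solver for optimal control problems. arXiv:2609.33451 (2026)
26. Zhou, M., van der Veen, A.: Stable subspace tracking algorithm based on a signed URV decomposition. IEEE Trans. Signal Process. **60**, 3036–3051 (2012)
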